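# A SHORT PROOF OF THE LIMIT THEOREMS FOR ADAPTIVE ESTIMATES OF TAIL PARAMETERS

Claude

*Autonomous unpublished manuscript*

Suppose that $F(x)=Cx^\alpha[1+Dx^\beta+o(x^\beta)]$ near the origin. For independent samples from $F$, Hall and Welsh (1985) proved an invariance principle for the usual estimators of $\alpha$ and $C$. They deduced that the optimal number of order statistics may be replaced by any ratio-consistent estimate without changing the limit laws. We give a short proof of both results under the original assumptions. It uses Rényi's representation, one application of Kolmogorov's inequality, and Donsker's theorem, and needs no weighted, almost sure or strong approximation. The same argument supplies the expansions needed to justify Hall and Welsh's particular adaptive rule.

*AMS subject classifications.* Primary 62G32; secondary 60F17, 62G30.

*Key words and phrases.* Adaptive estimation, Hill estimator, invariance principle, regular variation, Rényi representation.

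**1. Introduction.** This note concerns the estimation of a regularly varying tail when the number of extreme values used is itself random. Let $X_{n1}\le\cdots\le X_{nn}$ be the order statistics of $n$ independent observations from a distribution function satisfying

$$F(x)=Cx^\alpha[1+Dx^\beta+o(x^\beta)]\quad\text{as }x\downarrow0,\tag{1.1}$$

where $\alpha,\beta,C>0$ and $D$ is real. Continuity of $F$ is not assumed. The estimators of Hill (1975) and Hall (1982) are

$$\hat\alpha_r=\Big(\log X_{n,r+1}-r^{-1}\sum_{i=1}^r\log X_{ni}\Big)^{-1},\qquad \hat C_r=(r/n)X_{n,r+1}^{-\hat\alpha_r}.\tag{1.2}$$

Throughout, $[x]$ is the integer part of $x$, and

$$\rho=\beta/\alpha,\qquad d=DC^{-\rho},\qquad b=d\rho/(1+\rho),\qquad m=n^{2\rho/(2\rho+1)}.$$

The main result of Hall and Welsh (1985) has two parts. The first is an invariance principle for (1.2) with $r$ of order $m$. The second is the resulting limit theorem for an arbitrary random index $\hat r$ such that $\hat r/m$ converges in probability to a positive constant. Section 2 prepares the ground, and Sections 3 and 4 prove these two results, as Theorems 3.1 and 4.1. Section 4 also treats their explicit choice of $\hat r$. The theorems are theirs, and keep their original numbers. Their separate study of goodness-of-fit tests is not considered here.

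Hall and Welsh started from the representation of Rényi (1953), as we do. They then expanded random averages of powers of ratios of order statistics, using weighted bounds and an invariance principle for tail sums (Heyde, 1977). Later authors studied the process $\hat\alpha_r^{-1}$ in wider models; see Mason and Turova (1994), Resnick and Stărică (1997) and Drees (1998). The route that is now standard first establishes a weighted Gaussian approximation to the tail quantile process (de Haan and Ferreira, 2006, Theorem 2.4.8).

Closest to the present note are Kaufmann and Reiss (1998) and Drees, de Haan and Resnick (2000). They approximate the Hill process by a mean of exponential variables plus a deterministic bias, so our expansion (3.2) is known in substance. As we recall it, their method combines Rényi's representation with a second representation by ratios of gamma variables, almost sure limit laws, and uniform inequalities for second-order regular variation. (We have not made a line-by-line comparison with these two papers.) Those tools yield stronger conclusions in more general models, but the proof below dispenses with all three.

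For one nonrandom $r$, short proofs of asymptotic normality are available; see de Haan and Peng (1998). Bobbia, Dombry and Varron (2019) give one that exploits, as ours does, a Lipschitz property of Hill's statistic, in their case for a Wasserstein metric. These arguments do not by themselves give the uniformity in $r$ that adaptation requires. Boucheron and Thomas (2015) obtain uniform deviation bounds from Rényi's representation and concentration inequalities, under a von Mises condition.

Our simplification comes from the order in which the steps are taken. The statistic $\hat\alpha_r^{-1}$ is a linear functional of the logarithms of the data, of norm 2 for the maximum norm. Each logarithm is the sum of a term from the exact power law and a perturbation. The first term is unbounded near the origin, but Rényi's representation deals with it exactly. The perturbation vanishes at the origin. We may therefore replace it by a nonrandom sequence, in the unweighted maximum norm, *before* applying the functional. The smallest order statistics are then controlled by monotonicity alone, and the bias is a nonrandom Riemann sum.

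**2. Exponential representation.** Apart from elementary properties of weak convergence, we use three classical results. Let $E_1,E_2,\ldots$ be independent standard exponential variables, and put $\bar E_r=r^{-1}\sum_{j=1}^rE_j$.

(i) *Rényi's representation* (Rényi, 1953). The variables

$$U_i=U_{ni}=\exp\Big(-\sum_{j=i}^nE_j/j\Big),\qquad1\le i\le n,$$

have the joint law of the increasing order statistics of $n$ independent uniform variables on $(0,1)$.

(ii) *Kolmogorov's inequality.* If $S_1,\ldots,S_l$ are the partial sums of independent centred variables with finite variances, then $P(\max_i|S_i|\ge x)\le x^{-2}\operatorname{var}S_l$ for $x>0$.

(iii) *Donsker's theorem* (Billingsley, 1968). As $m\to\infty$, the process $W_n(h)=m^{-1/2}\sum_{j\le hm}(1-E_j)$ converges weakly to standard Brownian motion $W$, in the Skorohod topology on any compact subinterval of $[0,\infty)$.

Let $Q(u)=\inf\{x:F(x)\ge u\}$, and define $\psi$ by

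$$\alpha\log Q(u)=\log(u/C)-\psi(u).\tag{2.1}$$

As $u\downarrow0$ the point $x=Q(u)$ is positive and tends to zero, and $F(x-)\le u\le F(x)$. Taking left limits in (1.1) shows that $F(x-)$ has the same expansion as $F(x)$. Hence $u/(Cx^\alpha)=1+Dx^\beta+o(x^\beta)$. In particular $x^\beta\sim(u/C)^\rho$, and taking logarithms gives

$$\psi(u)=du^\rho+o(u^\rho).\tag{2.2}$$

By (i), in proving statements about distributions we may take $X_{ni}=Q(U_i)$. For a sequence $\{y_i\}$ write

$$L_r\{y_i\}=y_{r+1}-r^{-1}\sum_{i=1}^ry_i=r^{-1}\sum_{i=1}^ri(y_{i+1}-y_i).$$

Since $i(\log U_{i+1}-\log U_i)=E_i$, formula (2.1) gives the exact identity

$$\alpha/\hat\alpha_r=\bar E_r-L_r\{\psi(U_i)\},\qquad1\le r<n.\tag{2.3}$$

The left side is read as zero if ties make $\hat\alpha_r$ infinite.

Finally, $\sum_{j=i}^nj^{-1}$ differs from $\log(n/i)$ by at most $1/i$. Thus $\log(nU_i/i)$ is within $1/i$ of $\sum_{j=i}^n(1-E_j)/j$. Apply (ii), summing from $j=n$ down to $j=k$. Since $\sum_{j\ge k}j^{-2}\le2/k$, we obtain, for any integers $1\le k=k(n)\le n$,

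$$\max_{k\le i\le n}|\log(nU_i/i)|=O_p(k^{-1/2}).\tag{2.4}$$

**3. Invariance principle.** Fix $0<h_1<h_2<\infty$. For $h\in H=[h_1,h_2]$ let $r=[hm]$, and put

$$A_n^*(h)=m^{1/2}(\hat\alpha_r-\alpha),\qquad C_n^*(h)=m^{1/2}(\log n)^{-1}(\hat C_r-C),\qquad G(h)=W(h)/h+bh^\rho.$$

Here and in Section 4, quantities that are undefined on an event of probability tending to zero may be given arbitrary values on that event.

THEOREM 3.1. *Under* (1.1), *the pair $(A_n^*,C_n^*)$ converges weakly to $(\alpha G,\ C(2\rho+1)^{-1}G)$ in the Skorohod topology on $H$.*

PROOF. The first step is to remove the randomness from the last term of (2.3).

LEMMA 3.1. *Assume* (1.1), *and let $N=N(n)$ be integers with $N\to\infty$ and $N/n\to0$. Then, uniformly in $1\le i\le N$ and $1\le r<N$,*

$$\psi(U_i)=d(i/n)^\rho+o_p\{(N/n)^\rho\}\tag{3.1}$$

*and*

$$\alpha/\hat\alpha_r=\bar E_r-b(r/n)^\rho+o_p\{(N/n)^\rho\}.\tag{3.2}$$

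PROOF. Take $k=[N^{1/2}]$. By (2.4), $U_i^\rho=(i/n)^\rho\{1+o_p(1)\}$ uniformly in $k\le i\le N$. For $i<k$, both $U_i^\rho$ and $(i/n)^\rho$ are bounded by their values at $i=k$, which are $o_p\{(N/n)^\rho\}$. Therefore

$$\max_{i\le N}|U_i^\rho-(i/n)^\rho|=o_p\{(N/n)^\rho\}.$$

By (2.2), $\sup_{0<u\le v}|\psi(u)-du^\rho|=o(v^\rho)$ as $v\downarrow0$. Taking $v=U_N=(N/n)\{1+o_p(1)\}$, we obtain (3.1).

Since $L_r$ is linear and $|L_r\{y_i\}|\le2\max_{i\le N}|y_i|$ for $r<N$, we may replace $\psi(U_i)$ by $d(i/n)^\rho$ in (2.3), with a uniform error $o_p\{(N/n)^\rho\}$. Comparison with $\int_0^1t^\rho\,dt$ gives

$$L_r\{i^\rho\}=r^\rho\Big\{(1+1/r)^\rho-r^{-1}\sum_{i=1}^r(i/r)^\rho\Big\}=\frac{\rho}{1+\rho}\,r^\rho+O(r^{\rho-1}).$$

As $\max_{1\le r<N}r^{\rho-1}=o(N^\rho)$, this proves (3.2). $\square$

We return to the theorem. All remainders below are uniform in $h\in H$. Take $N=[h_2m]+1$. Note that $(m/n)^\rho=m^{-1/2}$, that $r/m\to h$ uniformly, and that $\sup_H|W_n|=O_p(1)$ by (iii). Then (3.2) becomes

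$$G_n(h)\equiv m^{1/2}(1-\alpha/\hat\alpha_r)=W_n(h)/h+bh^\rho+o_p(1),$$

and so $G_n$ converges weakly to $G$, by (iii). In particular $\hat\alpha_r=\alpha+o_p(1)$, whence

$$A_n^*(h)=\hat\alpha_rG_n(h)=\alpha G_n(h)+o_p(1).\tag{3.3}$$

For the scale parameter, (1.2) and (2.1) give the identity

$$\log(\hat C_r/C)=(\hat\alpha_r/\alpha-1)\log(nC/r)-(\hat\alpha_r/\alpha)\{\log(nU_{r+1}/r)-\psi(U_{r+1})\}.$$

The term in braces is $O_p(m^{-1/2})$, by (3.1) and by (2.4) with $k=[h_1m]$. Also $\log(nC/r)=(2\rho+1)^{-1}\log n+O(1)$. Hence, by (3.3),

$$\log(\hat C_r/C)=m^{-1/2}(\log n)\{(2\rho+1)^{-1}G_n(h)+o_p(1)\}.$$

The right side is $o_p(1)$, so exponentiation yields

$$C_n^*(h)=C(2\rho+1)^{-1}G_n(h)+o_p(1).\tag{3.4}$$

The theorem follows from (3.3) and (3.4). $\square$

**4. Adaptive estimators.** We pass to a random index by the usual random change of time. Let $\hat r=\hat r(n)$ be any integer-valued random variable on the same probability space as the sample. Its dependence on the sample is unrestricted.

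THEOREM 4.1. *Assume* (1.1), *and suppose that $\hat r/[\lambda m]\to1$ in probability for some constant $\lambda>0$. Then*

$$n^{\rho/(2\rho+1)}\big(\hat\alpha_{\hat r}-\alpha,\ (\log n)^{-1}(\hat C_{\hat r}-C)\big)\to\big(\alpha Z,\ C(2\rho+1)^{-1}Z\big)$$

*in distribution, where $Z$ has the normal law $N\big(DC^{-\rho}\rho(1+\rho)^{-1}\lambda^\rho,\ \lambda^{-1}\big)$.*

PROOF. Take $H=[\lambda/2,2\lambda]$. Let $\hat h=\hat r/m$ if this lies in $H$, and $\hat h=\lambda$ otherwise. With probability tending to one, the pair in the statement equals $(A_n^*(\hat h),C_n^*(\hat h))$. Since $\hat h$ converges in probability to the constant $\lambda$, it converges jointly with the processes of Theorem 3.1. The evaluation map $(f,h)\mapsto f(h)$ is continuous at every pair in which $f$ is a continuous function, and $G$ has continuous paths. The continuous mapping theorem gives the result with $Z=G(\lambda)$. $\square$

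Suppose now that $D\ne0$. The second moment $b^2\lambda^{2\rho}+\lambda^{-1}$ of $Z$ is least at $\lambda_0=(2\rho b^2)^{-1/(2\rho+1)}$, so the index to be estimated is $r_0=\lambda_0m$. Let $s=[n^\sigma]$ and $t_j=[n^{\tau_j}]$ for $j=1,2$, where

$$2\rho(1-\tau_1)<\sigma<\tau_1<\tau_2<1.\tag{4.1}$$

Such exponents can be chosen whenever an upper bound for $\rho$ is known, and the conditions imposed by Hall and Welsh imply (4.1). Their estimates are

$$\hat\rho=\left|\frac{\log|(\hat\alpha_{t_1}-\hat\alpha_s)/(\hat\alpha_{t_2}-\hat\alpha_s)|}{\log(t_1/t_2)}\right|,\qquad
\hat\lambda_0=\left|\frac{\hat\alpha_s}{(2\hat\rho)^{1/2}(n/t_1)^{\hat\rho}(\hat\alpha_{t_1}-\hat\alpha_s)}\right|^{2/(2\hat\rho+1)}$$

and $\hat r_0=[\hat\lambda_0n^{2\hat\rho/(2\hat\rho+1)}]$. The next proof follows theirs, except that Lemma 3.1 replaces their appeal to Hall (1982).

THEOREM 4.2. *Assume* (1.1) *with $D\ne0$, and* (4.1). *Then $\hat r_0/r_0\to1$ in probability, so that Theorem 4.1 applies with $\hat r=\hat r_0$ and $\lambda=\lambda_0$.*

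PROOF. Let $r\to\infty$ and $r/n\to0$. Since $\bar E_r=1+O_p(r^{-1/2})$, formula (3.2) with $N=r+1$ gives

$$\hat\alpha_r-\alpha=\alpha b(r/n)^\rho\{1+o_p(1)\}+O_p(r^{-1/2}).$$

By (4.1), $s=o(t_j)$ and $s^{-1/2}=o\{(t_j/n)^\rho\}$. Consequently $\hat\alpha_s\to\alpha$ in probability, and

$$\hat\alpha_{t_j}-\hat\alpha_s=\alpha b(t_j/n)^\rho\{1+o_p(1)\},\qquad j=1,2.\tag{4.2}$$

Since $b\ne0$ and $\log(t_2/t_1)\sim(\tau_2-\tau_1)\log n$, it follows that $\hat\rho=\rho+o_p(1/\log n)$. Thus both $(n/t_1)^{\hat\rho-\rho}$ and $n^{2\hat\rho/(2\hat\rho+1)}/m$ tend to one in probability. The first of these limits, together with (4.2), shows that $\hat\lambda_0\to\lambda_0$ in probability. The second then gives $\hat r_0/r_0\to1$ in probability. $\square$

## REFERENCES

BILLINGSLEY, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

BOBBIA, B., DOMBRY, C. and VARRON, D. (2019). The coupling method in extreme value theory. arXiv:1912.03155.

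BOUCHERON, S. and THOMAS, M. (2015). Tail index estimation, concentration and adaptivity. arXiv:1503.05077.

DE HAAN, L. and FERREIRA, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

DE HAAN, L. and PENG, L. (1998). Comparison of tail index estimators. *Statist. Neerlandica* **52** 60–70.

DREES, H. (1998). On smooth statistical tail functionals. *Scand. J. Statist.* **25** 187–210.

DREES, H., DE HAAN, L. and RESNICK, S. (2000). How to make a Hill plot. *Ann. Statist.* **28** 254–274.

HALL, P. (1982). On some simple estimates of an exponent of regular variation. *J. Roy. Statist. Soc.* B **44** 37–42.

HALL, P. and WELSH, A. H. (1985). Adaptive estimates of parameters of regular variation. *Ann. Statist.* **13** 331–341.

HEYDE, C. C. (1977). On central limit and iterated logarithm supplements to the martingale convergence theorem. *J. Appl. Probab.* **14** 758–775.

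HILL, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3** 1163–1174.

KAUFMANN, E. and REISS, R.-D. (1998). Approximation of the Hill estimator process. *Statist. Probab. Lett.* **39** 347–354.

MASON, D. M. and TUROVA, T. S. (1994). Weak convergence of the Hill estimator process. In *Extreme Value Theory and Applications* (J. Galambos, J. Lechner and E. Simiu, eds.). Kluwer, Dordrecht.

RÉNYI, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* **4** 191–231.

RESNICK, S. and STĂRICĂ, C. (1997). Smoothing the Hill estimator. *Adv. Appl. Probab.* **29** 271–293.
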